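# The best number of cells for Geffroy's boundary estimator: limit law and minimax regret

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the $L_1$-error of Geffroy's frontier estimator, built on a uniform sample of size $n$, as a random function of the number of cells. If the frontier is not constant and its derivative is Lipschitzian of order greater than $1/2$, the best number of cells and the least error are asymptotically normal and independent. The least error then lies a multiple of $\sqrt{\log n}$ standard deviations below the error at the usual bias–variance balance. Over a ball of $\alpha$-Lipschitzian frontiers, $0<\alpha\le1$, the minimax rate at which a data-driven choice approaches the least error is $n^{-(2\alpha+1)/(2\alpha+2)}\sqrt{\log n}$. For non-constant frontiers with a Hölder derivative, this loss can be avoided with probability tending to one.

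**Key words:** Frontier function, $L_1$-error, number of cells, extreme values, Poisson approximation, minimax regret.

## 1 Introduction

Let $f$ be a positive continuous function on $[0,1]$ and put $c^{-1}=\int_0^1f$. We observe $n$ independent points $(X_i,Y_i)$, uniformly distributed on
$$D=\{(x,y):0\le x\le1,\ 0\le y\le f(x)\}.$$
Cut $[0,1]$ into $k$ equal cells. On each cell, Geffroy's estimate $f_{n,k}$ [5] equals the largest $Y_i$ whose $X_i$ falls in the cell, or $0$ if there is none. We write
$$\Delta_n(k)=\int_0^1|f_{n,k}-f|,$$
and denote by $K_n$ the smallest minimizer of $\Delta_n(k)$ over $1\le k\le n$.

Korostelev and Tsybakov [12] showed that $k\asymp\sqrt n$ gives the minimax rate when $f'$ is bounded. Geffroy, Girard and Jacob [6], extending the Poisson result of [7], proved that $\Delta_n(k_n)$ is asymptotically normal on the scale $\sqrt{k_n}/n$. They assume that $f$ is $\alpha$-Lipschitzian and that $k_n$ is deterministic, with $k_n=o(n/\log n)$ and $n=O(k_n^{1+\alpha})$. Their discussion ranks two such sequences by their mean errors. We ask what happens when all values of $k$ compete on the same sample. Is the winning error still normal, and how closely can the data approach it?

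The closest earlier results concern kernel density estimation. Hall and Marron [8] obtained a normal limit for the bandwidth minimizing the integrated squared error, and showed in [9, 10] that no selector approaches it at a relative rate better than $n^{-1/10}$. Their loss is a smooth function of the bandwidth. For frontiers, adaptive rates of convergence are known [11], but we know of no limit law for $K_n$ and no second-order bound for its selection.

Here the loss is not smooth in $k$. Passing from $k$ to $k+1$ displaces the cell boundaries by every possible fraction of a cell, which renews a fixed share of the variance. Near its minimum, $\Delta_n(k)$ is thus a parabola, plus a Gaussian variable common to all $k$, plus a weakly dependent noise. The extremes of this noise determine $K_n$.

Some notation is needed for the statements. Let $T$ be a standard exponential variable. For a non-constant $f$ of class $C^1$ and $\lambda>0$, set
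$$a_\lambda(x)=\frac{|f'(x)|}{2\lambda^2},\qquad M(\lambda)=\lambda\int_0^1\Big[1+E\big(\sqrt{a_\lambda(x)}-\sqrt T\big)_+^2\Big]dx. \tag{1}$$
We shall see that $M''>0$ and that the minimizer $\kappa$ of $M$ solves $\int_0^1(a_\kappa+e^{-a_\kappa})=2$. Two positive constants $\sigma_0,\sigma_1$, depending only on $f'$, are defined in (5). They measure the common part and the noise.

**Theorem 1** *Assume that $f$ is not constant and that $f'$ is $\beta$-Lipschitzian, with $1/2<\beta\le1$. Put*
$$L=\sqrt{nc},\qquad \ell_n=\sqrt{\tfrac32\log L},\qquad b_n^2=\frac{\sigma_1L^{3/2}}{M''(\kappa)\,\ell_n}.$$
*Then*
$$\left(\frac{K_n-\kappa L}{b_n},\ \frac{L^{3/2}\big(\Delta_n(K_n)-M(\kappa)/L\big)+\sigma_1\ell_n}{\sigma_0}\right)\to\mathcal N(0,I_2).$$

A *selector* is a function $\hat k$ of the sample, possibly randomized, with values in $\{1,\dots,n\}$. Its *regret* is $\Delta_n(\hat k)-\Delta_n(K_n)$. Let $\mathcal F(\alpha,B)$ be the set of frontiers with $1/2\le f\le2$ and $|f(x)-f(x')|\le B|x-x'|^\alpha$. With $N_0=\#\{i:Y_i\le1/2\}$, let $\check k_n$ minimize
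$$\int_0^1f_{n,k}+\frac{k}{N_0},\qquad 1\le k\le n/\log^2n. \tag{2}$$
This rule uses neither $\alpha$ nor $B$.

**Theorem 2** *Let $0<\alpha\le1$, $B>0$ and $r_n=n^{-(2\alpha+1)/(2\alpha+2)}\sqrt{\log n}$. There are constants $C,\varepsilon>0$ such that*

*(i)* $\displaystyle\sup_{f\in\mathcal F(\alpha,B)}P\big(\Delta_n(\check k_n)-\Delta_n(K_n)>Cr_n\big)\to0$,

*(ii) for every sequence of selectors,* $\displaystyle\sup_{f\in\mathcal F(\alpha,B)}P\big(\Delta_n(\hat k_n)-\Delta_n(K_n)>\varepsilon r_n\big)\to1$.

The minimax regret therefore exceeds the fluctuations found in [6] at the optimal speed by exactly a factor of order $\sqrt{\log n}$.

Section 2 reduces the problem to a Poisson model, and section 3 describes the fluctuations in that model. The two theorems are proved in section 4. In the discussion of section 5 we show that, for non-constant frontiers with a Hölder derivative, a selector equals $K_n$ with probability tending to one.

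## 2 Preliminary results

The letters $C$ and $\eta$ denote positive constants, independent of $n$, which may change from line to line. "With high probability" means with probability tending to one.

Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^2$. For a Lipschitzian function $F$ and an interval $I$, put
$$U(F,I)=\max\{y:(u,y)\in\Pi,\ u\in I,\ y\le F(u)\},\qquad A(F,I)=\int_I|F-U(F,I)|.$$
The area $T=\int_I(F-U)_+$ is standard exponential, and
$$A=2T+\int_I(U-F),\qquad A\le T+|I|\,(\sup_IF-\inf_IF). \tag{3}$$

**Lemma 1** *Let $F,\tilde F$ be $C$-Lipschitzian and let $I,\tilde I$ have lengths in $[1/C,C]$. Suppose that the endpoints of $I$ and $\tilde I$ differ by at most $\epsilon$, and that $|F-\tilde F|\le\epsilon$ on $I\cup\tilde I$. Then $E|A(F,I)-A(\tilde F,\tilde I)|^j=O(\epsilon)$ for $j=1,2$.*

**Proof.** By (3) we may take $\epsilon$ small. Let $V$ be the largest ordinate of $\Pi$ in the intersection of the two regions, and let $d=\sup_{I\cup\tilde I}(F\vee\tilde F)-V$. The moments of $d$ are bounded, and both errors are at most $C(1+d)$. Given $V$, the symmetric difference of the regions contains a point above level $V$ with probability at most $C\epsilon(1+d)$. If it contains none, both maxima equal $V$ and the errors differ by at most $C\epsilon(1+d)$. ■

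We treat two settings together. In each, an affine map multiplies abscissae by $L$ and areas by $\nu$, and sends $f$ to a function $F$.

**(S) Smooth frontier.** Here $f$ is not constant and $f'$ is $\beta$-Lipschitzian, $0<\beta\le1$. We take $L=\sqrt{nc}$, $\nu=L^2$ and $F(u)=Lf(u/L)$. The local frontier at $x\in[0,1]$ is $F^x(u)=f'(x)u$.

**(R) Random frontier.** This setting is the prior for Theorem 2(ii). Fix a small $p>0$. Let $Z(u)$ be the minimum of $p^{-2}$ and the distance from $u$ to a Poisson process of intensity $p$ on $\mathbb R$. Call *sites* those points of an independent unit Poisson process on $\mathbb R$ which have no other point within distance $1$. Give the sites $\zeta$ independent Bernoulli$(p)$ marks $e_\zeta$, and put
$$F(u)=Z(u)-z_0-\sum_\zeta e_\zeta\big(\tfrac1{10}-|u-\zeta|\big)_+,$$
where the constant $z_0$ makes $EF(u)=0$. All this is independent of $\Pi$.

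The process $F$ is stationary, bounded and $2$-Lipschitzian, with finite range of dependence. On any fixed interval, it is affine with slope $\pm1$ with probability tending to one as $p\to0$. We take
$$L=(\theta n)^{1/(1+\alpha)},\qquad\nu=n,\qquad f(x)=1+(L/n)F(Lx).$$
If $\theta=\theta(p,B)$ is small, then $f\in\mathcal F(\alpha,B)$ for large $n$. We set $F^x=F$ and, by convention, $\beta=1$. Constants may depend on $p$ unless we say otherwise.

In both settings, define
$$\Lambda_k=\sum_{r=1}^kA\big(F,[(r-1)L/k,\,rL/k]\big),\qquad M(\lambda)=\lambda\int_0^1EA(F^x,[0,1/\lambda])\,dx .$$
For a line of slope $s$ and a cell of width $w$, comparing the two triangles between the line and the level $U$ gives
$$A=T+(\sqrt a-\sqrt T)_+^2,\qquad a=|s|w^2/2.$$
In (S), $M$ is therefore given by (1). Differentiating, and using $E(a-T)_+=a-1+e^{-a}$, we get
$$M'(\lambda)=2-\int_0^1(a_\lambda+e^{-a_\lambda}),\qquad M''(\lambda)=\frac2\lambda\int_0^1a_\lambda(1-e^{-a_\lambda})>0.$$
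Since $M'$ increases from $-\infty$ to $1$, $M$ has a unique minimizer. When $|f'|\equiv1$ we write $M^*$ for this function and $\kappa^*$ for its minimizer. Numerically, $1/\kappa^*\approx1.92$.

**Lemma 2** *Let $\mathcal I=[1/C_0,C_0]$ with $C_0$ large, and in (R) let $p$ be small enough, given $C_0$. On $\mathcal I$, the function $M$ is Lipschitzian, has a unique minimizer $\kappa$, and satisfies $M(\lambda)-M(\kappa)\ge(\lambda-\kappa)^2/C$. Uniformly for $k/L\in\mathcal I$,*
$$E\Lambda_k=LM(k/L)+O(L^{1-\beta}).$$
*In (R) the remainder is zero, and $\kappa\to\kappa^*$ as $p\to0$.*

**Proof.** In (S), $F$ is within $O(L^{-\beta})$ of its tangent on each cell, so Lemma 1 gives the expansion. In (R) the identity follows from stationarity, and Lemma 1 shows that $M$ is Lipschitzian. It remains to study the minimum in (R).

By (3), $M(\lambda)=2\lambda+\psi(1/\lambda)$ with $\psi(w)=EU(F,[0,w])$. Define $\psi^*$ from $M^*$ by the same relation. For $0<h<1$, we have $\psi(w+2h)-2\psi(w+h)+\psi(w)=EQ$, where
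$$Q=U(F,[-h,w+h])-U(F,[-h,w])-U(F,[0,w+h])+U(F,[0,w]).$$
Put $d=\sup_{[-1,w+1]}F-U(F,[0,w])$. Then $|Q|\le2d$, and $Q=0$ unless both lateral strips of width $h$ contain a point under $F$ and above $U(F,[0,w])$. Hence $E(|Q|\mid F)\le2h^2E(d^3\mid F)\le Ch^2$, with $C$ independent of $p$.

When $F$ is affine with slope $\pm1$ on $[-1,w+1]$, $E(Q\mid F)$ is the second difference of $\psi^*$. The second differences of $\psi-\psi^*$ are therefore $o(1)h^2$ as $p\to0$, locally uniformly in $w$. Conditioning on $F$ also gives $M\to M^*$ locally uniformly. Thus $\psi-\psi^*$ tends to zero locally uniformly, together with its first derivative and its distributional second derivative. Since $(M^*)''>0$, $M$ is strongly convex on $\mathcal I$ for small $p$, and $\kappa\to\kappa^*$. ■

The competition takes place in the window
$$J=\{k:|k-\kappa L|\le L^{1-\beta/5}\}.$$

**Lemma 3** *One can choose $C_0$, independently of $p$, and couple the sample with $\Pi$ so that, with high probability,*

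*(i) $\nu\Delta_n(k)=\Lambda_k$ whenever $k/L\in\mathcal I$,*

*(ii) $\nu(\Delta_n(k)-\Delta_n(K_n))$ is at least $L$ if $k/L\notin\mathcal I$, and at least $\sqrt L\log L$ if $k\notin J$,*

*(iii) in (R), the sample coincides with a function of the points of $\Pi$ under $F$ and of an independent randomization.*

**Proof.** Let $h=\log^2L$. Over $[0,L]$, consider the band $\{F-h\le y\le F\}$ in (S) and the band $\{-h\le y\le F\}$ in (R). Its area is of order $Lh=o(n)$.

The total variation distance between a binomial law with success probability $\pi$ and the Poisson law with the same mean is at most $\pi$ [1]. In (S), the rescaled sample has unit intensity. In (R), its intensity is $n/(n+\int_0^LF)=1+O_P(\sqrt L/n)$, and replacing this by $1$ costs $O_P(L\sqrt h/n)=o_P(1)$ in total variation. So the sample and $\Pi$ can be made to agree on the band with high probability. In (R), the other sample points are uniform on a fixed rectangle, which gives (iii).

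Each of the $O(L^2)$ cells with $k/L\in\mathcal I$ contains, except with probability $e^{-h/C}$, a band point higher than the whole lower edge of the band over that cell. This gives (i). By (3), $\nu\Delta_n(\lceil L\rceil)\le C_1L$ with high probability, where $C_1$ does not depend on $C_0$ or $p$.

To exclude large $k$, fix a large $d$. With high probability at most $2dL$ sample points lie within depth $d$ of $F$. For every $k\ge4dL$, half of the cells contain none of them, and on these cells the estimate is at least $d/2$ below $F$. Hence $\nu\Delta_n(k)\ge dL/4$.

To exclude small $k$, cut $[0,L]$ into pieces of a large fixed length $t$. With high probability, $F$ is monotone with $|F'|\ge s$ on at least $sL/t$ pieces, where $s>0$ does not depend on $t$. In (R) this holds with $s=1/2$ for small $p$, by the law of large numbers. If $k\le sL/(2t)$, the estimate is constant on half of these pieces, and each contributes at least $st^2/4$. Hence $\nu\Delta_n(k)\ge s^2tL/8$.

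Choosing $d$ and $t$, then $C_0$, then $p$, proves the first part of (ii). Finally, by (3) and Bernstein's inequality, $|\Lambda_k-E\Lambda_k|\le\sqrt L\log L$ for all $k/L\in\mathcal I$ with high probability. For such $k$ outside $J$, Lemma 2 shows that $E\Lambda_k$ exceeds its minimum by at least $L^{1-2\beta/5}/C$. This proves the second part. ■

We shall use two results of Chernozhukov, Chetverikov and Kato [4, Proposition 2.1 and Lemma A.1]. Let $\xi_1,\dots,\xi_q$ be independent centered vectors of $\mathbb R^d$, $d\ge3$, with $Ee^{|\xi_{ij}|/C}\le2$ and $q^{-1}\sum_iE\xi_{ij}^2\ge1/C$. Let $V^*$ be centered Gaussian with the covariance of $q^{-1/2}\sum_i\xi_i$. Then the two distribution functions differ by $O((\log^7(dq)/q)^{1/6})$. Moreover (Nazarov's inequality), shifting all coordinates by $\epsilon$ changes the distribution function of $V^*$ by $O(\epsilon\sqrt{\log d})$.

**Lemma 4** *Let $V=L^{-1/2}\sum_{i\le\lceil L\rceil}\xi_i$, where $(\xi_i)$ is a centered $C$-dependent sequence of vectors of dimension at most $CL$. Assume $Ee^{|\xi_{ij}|/C}\le2$ and $\operatorname{Var}V_j\ge1/C$. There is a centered Gaussian vector $V^*$, whose covariances are within $O(L^{-1/4})$ of those of $V$, such that*
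$$\sup_y|P(V\le y)-P(V^*\le y)|=O(L^{-1/13}).$$

**Proof.** Cut the indices into $q=\lfloor\sqrt L\rfloor$ nearly equal blocks, and delete the last $\lceil C\rceil$ terms of each. The deleted part of each coordinate has variance $O(L^{-1/2})$. By Bernstein's inequality, all these parts are at most $L^{-1/4}\log L$, except with probability $O(L^{-1})$. The remaining block sums are independent and, once normalized, have uniformly bounded exponential moments. Apply the first result above to them, and the second to the deleted parts. ■

Grouping the cells by the unit interval containing their left endpoint shows that $(\Lambda_k-E\Lambda_k)/\sqrt L$, $k\in J$, is a sum of this form. So are linear combinations of these variables whose coefficients have bounded absolute sum.

## 3 Fluctuations in the Poisson model

Put $w=1/\kappa$ and $A^x_t=A(F^x,[tw,(t+1)w])$. This process is stationary in $t$. Its covariance function $\gamma_x$ is even and compactly supported, and Lemma 1 gives
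$$|\gamma_x(t)-\gamma_{x'}(t')|\le C\big(|x-x'|^\beta+|t-t'|\big)^{1/2}. \tag{4}$$
The numbers $\hat\gamma_x(m)=\int\gamma_x(t)\cos(2\pi mt)\,dt$ are nonnegative by Bochner's theorem. By Fejér's theorem they are summable, and
$$\Gamma_x(t):=\sum_{j\in\mathbb Z}\gamma_x(t+j)=\sum_{m\in\mathbb Z}\hat\gamma_x(m)\cos(2\pi mt).$$
Define
$$\sigma_0^2=\kappa\int_0^1\hat\gamma_x(0)\,dx,\qquad R(j)=\kappa\int_0^1\Gamma_x(jx)\,dx-\sigma_0^2,\qquad\sigma_1^2=R(0). \tag{5}$$

**Lemma 5** *The constants $\sigma_0,\sigma_1$ are positive, and in (R) they stay away from zero as $p\to0$. Moreover, $R(j)=O(|j|^{-\beta/2})$ and $\sup_{j\ne0}|R(j)|<\sigma_1^2$.*

**Proof.** Consider first a line of slope $s$, and drop the index $x$. Let $N$ count the points of $\Pi$ in
$$\{0\le u\le(t_0+1)w,\quad |s|w\le su-y\le|s|w+1\}.$$
A point added in this strip is lower than the frontier over its whole cell. It cannot increase the error, and it decreases it with positive probability. By the Mecke formula [13], $\operatorname{Cov}(A_t,N)=-b<0$ for $0\le t\le t_0$, with $b$ independent of $t$ and $t_0$. Thus
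$$(bt_0)^2\le(t_0+1)\,w\operatorname{Var}\int_0^{t_0}A_t\,dt,$$
and letting $t_0\to\infty$ gives $\hat\gamma(0)\ge b^2/w>0$.

Next, write $A_0=\varphi(V_1,V_2)$ and $A_{1/2}=\varphi(V_2,V_3)$. The $V_i$ are the maxima over three consecutive half-cells, each measured from the frontier at its left endpoint, and are i.i.d. Let $\varphi_1,\varphi_2$ be the first-order terms in the Hoeffding decomposition of $\varphi$. When both arguments are very negative, $\varphi(v_1,v_2)=\text{const}-w\max(v_1,v_2+sw/2)$, so $\varphi$ is not additive. Therefore
$$\Gamma(1/2)=2E\varphi_1(V_2)\varphi_2(V_2)\le E\varphi_1^2+E\varphi_2^2<\operatorname{Var}\varphi=\Gamma(0),$$
and $\hat\gamma(m)>0$ for some $m\ne0$. This proves positivity in (S).

In (R), $\gamma$ is the sum of the covariance functions of $A_t-E(A_t\mid F)$ and of $E(A_t\mid F)$. The first vanishes outside $[-1,1]$ and tends uniformly, as $p\to0$, to the covariance for slope $1$ and width $1/\kappa^*$. The second has a nonnegative Fourier transform. The lower bounds follow.

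To bound $R(j)$, cut $[0,1]$ into $|j|$ equal intervals and freeze the index $x$ on each, using (4). Finally,
$$R(j)=2\kappa\sum_{m\ge1}\int_0^1\hat\gamma_x(m)\cos(2\pi mjx)\,dx$$
shows that $|R(j)|<R(0)$ for each $j\ne0$. Since $R(j)\to0$, the supremum is also smaller than $R(0)$. ■

**Lemma 6** *Uniformly in $k,l\in J$,*
$$L^{-1}\operatorname{Cov}(\Lambda_k,\Lambda_l)=\sigma_0^2+R(k-l)+O(L^{-\eta}).$$

**Proof.** Take the cell of the $k$-grid which starts at $Lx$, $x=r/k$. The cell of the $l$-grid starting at $Li/l$ is displaced from it by $(i-lx)L/l$, and only boundedly many $i$ give a nonzero covariance. Both widths are $w+O(L^{-\beta/5})$. By Lemma 1, the covariance of the two cell errors is $\gamma_x(i-lx)+O(L^{-\beta/10})$.

Now sum over $i$. Except for $O(1)$ cells near the ends, we obtain $\Gamma_x(lx)=\Gamma_x((l-k)x)$ up to the same error, because $kx$ is an integer. By (4), the function $x\mapsto\Gamma_x((l-k)x)$ varies by $O(L^{-\beta/10})$ over a step of length $1/k$. The sum over $r$ is thus a Riemann sum, and (5) gives the result. ■

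Let $\bar S$ be the average of $\Lambda_k-E\Lambda_k$ over $J$. Define $G=\bar S/(\sigma_0\sqrt L)$, and define $W_k$ by
$$\Lambda_k=E\Lambda_k+\sqrt L\,(\sigma_0G-\sigma_1W_k). \tag{6}$$
By Lemmas 5 and 6, up to uniform errors $O(L^{-\eta})$,
$$\operatorname{Var}G=1,\qquad\operatorname{Cov}(G,W_k)=0,\qquad\operatorname{Cov}(W_k,W_l)=R(k-l)/\sigma_1^2. \tag{7}$$
Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$.

**Lemma 7** *If $\sum_{k\in J}\bar\Phi(v_k)\to\tau<\infty$ and $\max_J\bar\Phi(v_k)\le L^{-1/4}$, then for every real $z$,*
$$P(G\le z,\ W_k\le v_k\text{ for all }k\in J)\to\Phi(z)e^{-\tau}.$$

**Proof.** By Lemma 4 we may assume that the vector is Gaussian and satisfies (7). We may then discard the indices with $v_k>\log L$. Standardizing the coordinates multiplies each remaining $\bar\Phi(v_k)$ by $1+o(1)$, uniformly.

The normal comparison lemma [14, Theorem 4.2.1] bounds the difference between the joint distribution function at $(v_i)$ and the product of the margins by a constant times
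$$\sum_{i<j}\frac{|\rho_{ij}|}{\sqrt{1-\rho_{ij}^2}}\exp\Big(-\frac{v_i^2+v_j^2}{2(1+|\rho_{ij}|)}\Big),$$
where the $\rho_{ij}$ are the correlations. These are bounded in modulus by some $\rho<1$. Put $\delta=(1-\rho)/(1+\rho)$ and $q_k=e^{-v_k^2/2}$. Then $\sum q_k=O(\log L)$ and $\max q_k=O(L^{-1/4}\log L)$.

Pairs involving $G$, and pairs with $|k-l|>L^{\delta/8}$, have correlation $O(L^{-\eta})$. They contribute $O(L^{-\eta}\log^2L)$. Each other pair contributes at most $C(q_k^{1+\delta}+q_l^{1+\delta})$, for a total of
$$O\big(L^{\delta/8}(\max q_k)^\delta\log L\big)=o(1).$$
The product of the margins tends to $\Phi(z)e^{-\tau}$. ■

## 4 Proofs of the main results

**Proof of Theorem 1.** By Lemma 3 it suffices to minimize $\Lambda_k$ over $J$. By (6), this amounts to maximizing $W_k-\tau_k$, where
$$\tau_k=\frac{E\Lambda_k-LM(\kappa)}{\sigma_1\sqrt L}.$$
Put $t_k=(k-\kappa L)/b_n$. Since $\beta>1/2$, Lemma 2 and Taylor's formula give
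$$\ell_n\tau_k=(1+o(1))\,t_k^2/2+o(1)$$
uniformly on $J$.

Define $v$ by $\sqrt{2\pi}\,b_n\bar\Phi(v)=1$, so that $v=\ell_n+o(1)$. For fixed $y$, the ratio $\bar\Phi(v+\tau_k+y/\ell_n)/\bar\Phi(v)$ equals $e^{-y-t_k^2/2}+o(1)$ for bounded $t_k$. It is at most $Ce^{-t_k^2/4}$ on all of $J$.

Fix $t$, and let $H^-$ and $H^+$ be the maxima of $\ell_n(W_k-\tau_k-v)$ over $\{t_k\le t\}$ and $\{t_k>t\}$. Riemann sums and Lemma 7 give
$$P(G\le z,\ H^-\le y_1,\ H^+\le y_2)\to\Phi(z)\exp\big(-\Phi(t)e^{-y_1}-\bar\Phi(t)e^{-y_2}\big).$$
The three variables are thus asymptotically independent, and $H^\pm$ have Gumbel limits. It follows that
$$P\big(G\le z,\ (K_n-\kappa L)/b_n\le t\big)=P(G\le z,\ H^->H^+)+o(1)\to\Phi(z)\Phi(t).$$
Since $H^\pm$ are tight, (6) also gives
$$\frac{\min_J\Lambda_k-LM(\kappa)}{\sqrt L}=\sigma_0G-\sigma_1\ell_n+o_P(1).\qquad■$$

**Proof of Theorem 2(i).** Put $V_k=c\int(f-f_{n,k})_+$, so that
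$$\Delta_n(k)+\int f=\int f_{n,k}+2V_k/c.$$
Lower a horizontal line in each cell in turn until it meets a sample point. As for Tukey's equivalent blocks [17], the total masses swept at the successive meetings are distributed as uniform order statistics. Unless a cell is empty, $V_k$ therefore coincides with a variable distributed as the $k$-th smallest of $n$ uniform variables.

With high probability, uniformly in $f$, no cell is empty for any $k\le n/\log^2n$. For all these $k$, binomial tail bounds then give
$$|nV_k-k|\le C\big(\sqrt{k\log n}+\log n\big),\qquad\Big|\frac{nc}{2N_0}-1\Big|\le\sqrt{\frac{\log n}{n}}.$$
Write $\epsilon_n=(\log n)/n$. Since $V_k\le c\Delta_n(k)$, we have $k/n\le C(\Delta_n(k)+\epsilon_n)$. The criterion (2) thus differs from $\Delta_n(k)+\int f$ by at most
$$C\big(\sqrt{\Delta_n(k)\epsilon_n}+\epsilon_n\big). \tag{8}$$

Taking $k\asymp n^{1/(1+\alpha)}$ in the bound $\Delta_n(k)\le V_k/c+Bk^{-\alpha}$ gives $\Delta_n(K_n)\le Cn^{-\alpha/(1+\alpha)}$. The argument for large $k$ in Lemma 3, applied without rescaling at depth $1/(20\log^2n)$, gives $\Delta_n(k)\ge1/(80\log^2n)$ for all $k>n/\log^2n$. Hence $K_n$ lies in the range of (2).

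Comparing the criterion at $\check k_n$ and at $K_n$, we obtain from (8) first that $\Delta_n(\check k_n)\le C(\Delta_n(K_n)+\epsilon_n)$, and then that
$$\Delta_n(\check k_n)-\Delta_n(K_n)\le C\big(\sqrt{\Delta_n(K_n)\epsilon_n}+\epsilon_n\big)\le Cr_n.\qquad■$$

For the lower bound we construct two frontiers which explain the same data, and show that no $k$ is good for both. Bernoulli bumps are a standard prior in boundary models, see [16]. The sensitivity of a maximizer to partial resampling is the chaos phenomenon studied in [3].

We work in (R). Let $\mathcal G$ be generated by $Z$, the sites, and the points of $\Pi$ under $F$. Each site has a triangle of area $1/100$, which is removed when its mark is $1$. Call the site *empty* if this triangle contains no observed point. Given $\mathcal G$, the marks are independent. They are $0$ at non-empty sites, and at empty sites they are Bernoulli with parameter
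$$p'=\frac{p}{p+(1-p)e^{-1/100}}\le2p.$$
Redraw the marks independently from this conditional law, keeping the data. This produces marks $e'_\zeta$ and variables $\Lambda'_k$, $W'_k$, with the same law as the original ones. The joint system still has finite range of dependence.

**Lemma 8** *If $p$ is small enough, there is $\eta>0$ such that, for large $n$ and all $k\in J$,*
$$1/2\le\operatorname{Var}\big((W_k+W'_k)/2\big)\le1-\eta.$$

**Proof.** By (7) and the parallelogram identity, it suffices to show that $\operatorname{Var}(W_k-W'_k)$ is bounded away from zero and is at most $1$.

For an empty site $\zeta$, let $d_\zeta(k)$ be the change in $\Lambda_k$ when its mark passes from $0$ to $1$. Let $\bar d_\zeta$ be the average of $d_\zeta(l)$ over $l\in J$. These variables are $\mathcal G$-measurable and bounded by $1/100$ in modulus. The triangles have disjoint projections, so their effects add up, and
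$$\operatorname{Var}(W_k-W'_k)=\frac{2p'(1-p')}{\sigma_1^2L}\,E\sum_{\zeta\text{ empty}}\big(\bar d_\zeta-d_\zeta(k)\big)^2. \tag{9}$$
By Lemma 5 this is at most $Cp$, with $C$ independent of $p$.

For the lower bound, note that all cell widths for $k\in J$ lie in $(1.8,2)$ when $p$ is small. Let $u=Lr/k$, $0<r<k$, and $y=Z(u)-z_0$. With probability bounded away from zero, the following all hold:

- $Z$ has slope $1$ on $[u-2,u+1]$;
- there is a site $\zeta\in[u-0.3,u-0.2]$;
- $\Pi$ has no point in $[u-2,u]\times[y-1,y]$;
- $\Pi$ has a point in $[u,u+0.1]\times[y-0.1,y]$.

Then $\zeta$ is empty. The estimate with $k$ cells passes below its triangle, so $d_\zeta(k)=-1/100$. If the $l$-grid has no point within $0.4$ of $u$, the estimate with $l$ cells passes above the triangle, so $d_\zeta(l)=1/100$. This is the case when $\operatorname{dist}(lr/k,\mathbb Z)\ge1/4$. Let $\pi_r$ be the proportion of such $l$ in $J$. On the above event, $\bar d_\zeta-d_\zeta(k)\ge\pi_r/50$.

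For $l\in J\setminus\{k\}$, as $r$ runs through $0,\dots,k-1$, the residue of $lr/k$ modulo $1$ is equidistributed on a cyclic group of order at least $2$. At least a third of its values are at distance $1/4$ or more from $\mathbb Z$. Hence $\sum_r\pi_r\ge k/4$ and $\sum_r\pi_r^2\ge k/16$. Different $r$ give different sites, so (9) is bounded away from zero. ■

**Proof of Theorem 2(ii).** Fix $p$ as in Lemma 8, and a small $\epsilon>0$ to be chosen below. By Lemma 3, we may assume that $\hat k$ depends only on $\mathcal G$ and on an independent randomization. Since $\sqrt{L\log L}/n\asymp r_n$, it suffices to prove that
$$\mathcal E=\Big\{\hat k\in J,\quad\Lambda_{\hat k}-\min_J\Lambda_k\le\tfrac12\epsilon\,\sigma_1\sqrt{L\log L}\Big\}$$
has probability tending to zero. Define $\mathcal E'$ in the same way from $\Lambda'$. Given $\mathcal G$ and the randomization, the two events are independent and equally likely. Thus $P(\mathcal E)^2\le P(\mathcal E\cap\mathcal E')$.

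Put $\tau_k=(E\Lambda_k-\min_JE\Lambda_l)/(\sigma_1\sqrt L)\ge0$. Fix a large $\tau$, choose $v$ such that $\sum_J\bar\Phi(v+\tau_k)=\tau$, and set $v_k=v+\tau_k$. Clearly $v\le\sqrt{2\log L}$. By Lemma 2, $|\tau_{k+1}-\tau_k|\le CL^{-1/2}$, so at least $L^{1/3}$ indices have $\tau_k\le1/\log L$. It follows that $\bar\Phi(v)=O(L^{-1/3})$ and $v\ge\frac12\sqrt{\log L}$.

By Lemma 7, the maxima of $W_k-\tau_k$ and of $W'_k-\tau_k$ both exceed $v$, except with probability $2e^{-\tau}+o(1)$. When they do, (6) shows that $\mathcal E\cap\mathcal E'$ implies
$$(W_{\hat k}+W'_{\hat k})/2>(1-\epsilon)v_{\hat k}.$$
By Lemmas 4 and 8, we can choose $\epsilon$ and $\eta>0$, independently of $\tau$, such that this inequality holds at some index of $J$ with probability at most
$$\sum_J\bar\Phi\big((1+\eta)v_k\big)+o(1)\le\tau e^{-\eta v^2}+o(1)\to0.$$
Thus $\limsup P(\mathcal E)^2\le2e^{-\tau}$, and $\tau$ is arbitrary. The supremum over $\mathcal F(\alpha,B)$ is at least the average over the prior, which ends the proof. ■

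## 5 Discussion

**1) Comparison with a deterministic choice:** Under the assumptions of Theorem 1, take $k_n=\lfloor\kappa L\rfloor$. Lemmas 2, 3, 4 and 6 give
$$L^{3/2}\big(\Delta_n(k_n)-M(\kappa)/L\big)\to\mathcal N(0,\sigma_0^2+\sigma_1^2).$$
The sequence $s_n^2$ of [6] therefore tends to $(\sigma_0^2+\sigma_1^2)/\kappa$. Passing from $k_n$ to $K_n$ preserves normality, removes $\sigma_1^2$ from the variance, and shifts the center by $-\sigma_1\ell_n\to-\infty$.

**2) Smooth frontiers:** The lower bound of Theorem 2 relies on notches as narrow as the cells. A Hölder condition on $f'$ rules them out, and the regret then disappears.

Split the sample into two halves, of sizes $n'=\lfloor n/2\rfloor$ and $n''=n-n'$. Put
$$q_n=\lceil n^{1/2}\log^{-8}n\rceil,\qquad\delta_n=n^{-1/2}\log^{-6}n,$$
and cut $[0,1]$ into $q_n$ equal blocks. On each block, as in [12], take an affine function which lies above the points of the first half and is lowest at the midpoint (take $0$ if there is none). Subtract $\delta_n$, and call $g$ the resulting function.

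Let $N_k$ count the cells whose highest point belongs to the second half and lies above $g$. Let $\tilde k_n$ minimize over $k\le n$
$$\tilde\Delta_n(k)=\int_0^1|f_{n,k}-g|+\frac{2N_k}{n''}\int_0^1g.$$
The idea of correcting an area by counting extreme points comes from [15, 16].

**Theorem 3** *If $f$ is not constant and $f'$ is $\beta$-Lipschitzian for some $0<\beta\le1$, then $P(\tilde k_n=K_n)\to1$. The convergence is uniform over any bounded subset of $C^{1+\beta}$ on which $\min f$ and $\max f-\min f$ are bounded away from zero.*

We first show that the runner-up is not too close to the winner. Related Gaussian inequalities are given in [2].

**Lemma 9** *In (S), the two smallest values of $\Lambda_k$, $k\in J$, differ by more than $\sqrt L\log^{-2}L$ with high probability.*

**Proof.** Put $\epsilon=\log^{-2}L$ and $V_k=(\min_JE\Lambda_l-\Lambda_k)/\sqrt L$. Let $V_k^*=EV_k+\xi_k$ be the Gaussian approximation given by Lemma 4. By Lemmas 5 and 6, for $l\ne k$ the regression coefficient of $\xi_l$ on $\xi_k$ is at most $1-\eta$.

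Condition on the residuals of these regressions. Then $k$ maximizes $V^*$ exactly when $\xi_k$ exceeds some threshold $t$. It does so with a margin at most $2\epsilon$ only if $\xi_k\le t+2\epsilon/\eta$. The hazard rate of $\xi_k$ at $s$ is at most $C(1+s_+)$, so this has conditional probability at most
$$C\epsilon\,E\big[(1+|\xi_k|)\mathbf 1_{\{\xi_k\ge t\}}\big].$$
Integrating and summing over $k$, the two largest $V^*_k$ are within $2\epsilon$ with probability at most $C\epsilon(1+E\max|\xi_k|)=O(\epsilon\sqrt{\log L})$.

Two distinct indices differ in one of $O(\log L)$ binary digits. For a given digit, let $m_0$ and $m_1$ be the maxima of $V_k$ over the indices where it equals $0$ and $1$. With high probability $|\max V_k|\le\log L$. On that event, $\{|m_0-m_1|\le\epsilon\}$ is covered by $O(\log^3L)$ disjoint rectangles for $(m_0,m_1)$, all contained in $\{|m_0-m_1|\le2\epsilon\}$. Lemma 4 gives the probability of each rectangle up to $O(L^{-1/13})$. Summing over rectangles and digits yields the bound $O(\epsilon\log^{3/2}L)+o(1)$, which tends to zero. ■

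**Proof of Theorem 3.** With high probability, every quarter of a block contains a point of the first half within depth $d=q_n(\log n)^{3/2}/n$ of $f$. On a block, $f$ is within $d'=Cq_n^{-1-\beta}$ of a tangent. The fitted line minus this tangent is at most $d'$ at the midpoint, and at least $-d-d'$ at a point of each outer quarter. It is therefore $O(d+d')=o(\delta_n)$ on the block, and
$$f-2\delta_n\le g\le f.$$
We condition on a first half for which this holds. Then, pointwise,
$$|f_{n,k}-f|=|f_{n,k}-g|-(f-g)+2(f-g\vee f_{n,k})_+. \tag{10}$$

Rescale as in (S), and let $k/L\in\mathcal I$. In cell $r$, let $H_r$ be the region under the frontier which lies above both $g$ and the maximum of the first half. Let $\chi_r$ indicate that the highest point of the second half lies in $H_r$. Let $\omega_r$ be the area of the part of $H_r$ above the level of that point. Then
$$\sum_r\chi_r=N_k,\qquad\sum_r\omega_r=L^2\int(f-g\vee f_{n,k})_+.$$

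These variables depend only on the points in the band of Lemma 3. There we may replace the second half by a Poisson process of intensity $\mu=n''/n$. The Mecke formula gives $E\chi_r=\mu E\omega_r$. So the variables $\chi_r/\mu-\omega_r$ are independent, centered and bounded, with total variance at most $C\sum_r|H_r|\le CL^2\delta_n$.

Use Bernstein's inequality, (10), and $c\int g=1+O(\delta_n)$. With high probability, simultaneously for $k/L\in\mathcal I$,
$$L^2\Big|\tilde\Delta_n(k)-\Delta_n(k)-\int(f-g)\Big|\le C\sqrt L\,\log^{-5/2}L.$$
By Lemmas 3 and 9, $K_n$ is the only minimizer of $\tilde\Delta_n$ in this range. Outside it, Lemma 3(ii) gives
$$\tilde\Delta_n(k)\ge\Delta_n(k)-2\delta_n\ge\Delta_n(K_n)+1/L-2\delta_n>\tilde\Delta_n(K_n).$$

Finally, a set of frontiers as in the statement has compact closure in $C^1$. The quantities $\kappa$, $M''$, $\sigma_0$, $\sigma_1$ and each $R(j)$ are continuous on this closure, and the bound on $R(j)$ in Lemma 5 is uniform. All the constants used above can thus be chosen uniformly. ■

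**3) Remaining questions:** Theorem 2 gives the order of the minimax regret but not its constant. Theorem 1 needs $\beta>1/2$ because the remainder in Lemma 2 must be smaller than the noise, and we have no limit law below this value. The tuning constants of $\tilde k_n$ were chosen to cover every $\beta>0$ asymptotically, and are not meant for moderate samples.
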